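# A One-Step Consistency Proof for Fully Connected Maximum Margin Bayesian Networks with Two Classes or a Majority Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin Bayesian networks (MMBNs) are classifiers whose parameters maximize an average of clipped log-likelihood ratios. Tschiatschek and Pernkopf (2013) showed that fully connected MMBNs over finite-valued variables are Bayes consistent if there are two classes, or if every feature vector has a class of conditional probability above one half. We give a shorter proof that treats both cases at once. It multiplies a single entry of the joint probability table by a constant and applies the law of large numbers. The reverse operation explains why the majority condition cannot be dropped for three classes.

## 1 INTRODUCTION

The parameters of a Bayesian network (BN) classifier can be trained to separate the correct class from its strongest competitor (Guo et al., 2005; Pernkopf et al., 2012). The resulting MMBN need not approximate the true distribution, so its error need not approach the Bayes error. Tschiatschek and Pernkopf (2013) proved that it does for fully connected discrete networks, provided that the class variable is binary or every feature vector has a majority class.

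The MMBN objective is an affine function of the multi-class hinge risk of Crammer and Singer (2001), with log-probabilities as scores. For that risk, the role of a majority class goes back to Zhang (2004) and Liu (2007). Later treatments compute a minimizer (Lapin et al., 2016), establish an excess risk bound (Ramaswamy et al., 2015), or analyze the optimal risk through couplings (Nowak-Vila et al., 2022). Closest to this paper are the proofs of Shi et al. (2010) and Tschiatschek and Pernkopf (2013). Both improve a supposed optimum that misclassifies, and both treat a wrong winner and a tie separately.

Our contribution is a single improvement step that makes this distinction unnecessary. We raise the log-probability of the majority class by the margin parameter $\gamma$. Each majority sample gains $\gamma$, and each other sample with the same features loses at most $\gamma$. This way of weighing a majority against the rest is familiar from medians and from the majority theorem in facility location (Witzgall, 1964).

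Section 2 fixes the notation, and Section 3 states and proves the theorem. Section 4 revisits a three-class counterexample. Section 5 compares the proof with its closest predecessors.

## 2 BACKGROUND

### 2.1 Probabilistic Classification

The class variable $C$ and the feature vector $\mathbf{X}$ take values in finite sets $\mathrm{sp}(C)$ and $\mathrm{sp}(\mathbf{X})$, with $|\mathrm{sp}(C)|\ge 2$. The training set $\mathcal{T}$ consists of the first $N$ terms of an i.i.d. sequence drawn from the true distribution $\mathrm{P}^*(C,\mathbf{X})$. Its empirical distribution is $\mathrm{P}^{\mathcal{T}}$.

For a distribution $\mathrm{P}$, let

$$[C|\mathbf{x}]_{\mathrm{P}}=\operatorname*{arg\,max}_{c}\ \mathrm{P}(c,\mathbf{x})$$

be the set of most probable classes at $\mathbf{x}$. A classifier *induced* by $\mathrm{P}$ returns an element of this set, with ties broken by any deterministic or random rule. A classifier is *Bayes optimal*, i.e. has the least possible error probability, if it returns an element of $[C|\mathbf{x}]_{\mathrm{P}^*}$ for every $\mathbf{x}$. A learning method is *Bayes consistent* if its error probability converges to this least value almost surely (a.s.) as $N\to\infty$.

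### 2.2 Maximum Margin Bayesian Networks

A BN on a directed acyclic graph $\mathcal{G}$ represents a joint distribution as a product of conditional distributions, one for each node given its parents. Its parameters are the logarithms of the conditional probabilities, so the represented distribution is positive. (Zero probabilities are treated in Section 3.2. Neither $\mathrm{P}^*$ nor $\mathrm{P}^{\mathcal{T}}$ is assumed positive.) The graph is *fully connected* if every two nodes are adjacent. By the chain rule, BNs on such a graph represent all positive distributions.

The *margin* of a pair $(c,\mathbf{x})$ is

$$d_{\mathrm{P}}(c,\mathbf{x})=\log \mathrm{P}(c,\mathbf{x})-\max_{c'\ne c}\log \mathrm{P}(c',\mathbf{x}). \tag{1}$$

Multiplying the whole table $\mathrm{P}$ by a positive constant changes no margin. Given $\gamma>0$, an *MMBN* is a BN on $\mathcal{G}$ whose distribution maximizes

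$$M(\mathrm{P})=\sum_{c,\mathbf{x}}\mathrm{P}^{\mathcal{T}}(c,\mathbf{x})\,\min\big(\gamma,\ d_{\mathrm{P}}(c,\mathbf{x})\big). \tag{2}$$

This is the formulation of Pernkopf et al. (2012), as given in (S1) of the supplement to Tschiatschek and Pernkopf (2013).

## 3 BAYES CONSISTENCY OF FULLY CONNECTED MMBNS

### 3.1 The Theorem and Its Proof

**Theorem 1** (Tschiatschek and Pernkopf, 2013). *Let all variables be finite-valued and let $\mathcal{G}$ be fully connected. Assume that*

*(a) $|\mathrm{sp}(C)|=2$, or*

*(b) for every $\mathbf{x}$ with $\mathrm{P}^*(\mathbf{x})>0$ there is a class $c$ with $\mathrm{P}^*(c|\mathbf{x})>1/2$.*

*Then a.s. there is an $N_0$ such that, for all $N\ge N_0$ and all $\gamma>0$, every classifier induced by an MMBN is Bayes optimal. In particular, MMBN classifiers are Bayes consistent.*

The theorem follows from the fact that an MMBN respects every strict majority in the training set.

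**Lemma 1.** *Let $\mathrm{P}$ be the distribution of an MMBN on a fully connected graph. If $c^*$ and $\mathbf{x}$ satisfy*

$$\mathrm{P}^{\mathcal{T}}(c^*,\mathbf{x})>\sum_{c\ne c^*}\mathrm{P}^{\mathcal{T}}(c,\mathbf{x}), \tag{3}$$

*then $[C|\mathbf{x}]_{\mathrm{P}}=\{c^*\}$.*

*Proof.* Otherwise $d_{\mathrm{P}}(c^*,\mathbf{x})\le 0$. Multiply the entry $\mathrm{P}(c^*,\mathbf{x})$ by $e^{\gamma}$ and normalize the table. The result $\widetilde{\mathrm{P}}$ is a BN on $\mathcal{G}$, as $\mathcal{G}$ is fully connected.

By (1), the margin of $(c^*,\mathbf{x})$ rises by $\gamma$. It is then still at most $\gamma$, so none of this gain is clipped in (2). Every other margin at $\mathbf{x}$ falls by at most $\gamma$, and so does its clipped value. The margins at other feature vectors do not change. Hence

$$M(\widetilde{\mathrm{P}})-M(\mathrm{P})\ \ge\ \gamma\,\mathrm{P}^{\mathcal{T}}(c^*,\mathbf{x})-\gamma\sum_{c\ne c^*}\mathrm{P}^{\mathcal{T}}(c,\mathbf{x})\ >\ 0,$$

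contradicting the maximality of $M(\mathrm{P})$. □

*Proof of Theorem 1.* Fix $\mathbf{x}$. If $\mathrm{P}^*(c,\mathbf{x})$ is the same for all $c$, every decision at $\mathbf{x}$ is optimal. Otherwise, each of (a) and (b) provides a class $c^*$ with $\mathrm{P}^*(c^*,\mathbf{x})>\sum_{c\ne c^*}\mathrm{P}^*(c,\mathbf{x})$. By the strong law of large numbers, a.s. (3) holds for all large $N$. From then on, by Lemma 1, every MMBN returns the optimal class $c^*$ at $\mathbf{x}$, whatever the value of $\gamma$. As there are finitely many $\mathbf{x}$, one $N_0$ serves for all of them. □

### 3.2 Other Formulations

The proof is complete. We add that Theorem 1 also holds for two variants of the definition of an MMBN.

**The formulation of Guo et al.** In the form used by Tschiatschek and Pernkopf (2013), this formulation fixes $B>0$ and minimizes

$$\frac{1}{2\gamma^2}+BN\sum_{c,\mathbf{x}}\mathrm{P}^{\mathcal{T}}(c,\mathbf{x})\max\big(0,\ \gamma-d_{\mathrm{P}}(c,\mathbf{x})\big)=\frac{1}{2\gamma^2}+BN\big(\gamma-M(\mathrm{P})\big)$$

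over $\gamma>0$ and the parameters, where each conditional distribution may sum to at most one. A solution therefore maximizes $M$ for its own value of $\gamma$, over a set that contains all normalized BNs on $\mathcal{G}$. Dividing its joint table by the total mass preserves margins and decisions, and on a fully connected graph it yields an MMBN in the sense of (2). Theorem 1 applies because $N_0$ does not depend on $\gamma$.

**Zero probabilities.** Suppose that zero entries are allowed, with $\log 0=-\infty$ and with (2) summed over the observed pairs. The uniform distribution has objective zero, so all clipped margins of observed pairs are finite at a maximizer. In particular $\mathrm{P}(c^*,\mathbf{x})>0$ in Lemma 1, and the proof is unchanged.

The margins (1) are undefined where $\mathrm{P}(\mathbf{x})=0$. If they are set to zero by convention, first replace all entries at such $\mathbf{x}$ by a common positive number and normalize. This changes neither the margins nor the sets $[C|\mathbf{x}]_{\mathrm{P}}$.

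## 4 THE THREE-CLASS EXAMPLE

Tschiatschek and Pernkopf (2013) show by an example that (b) cannot be omitted for three classes. The example has no features, and the class probabilities are $(0.4,\,0.3,\,0.3)$. It can be analyzed by reversing the step in Lemma 1. This section is not needed for Theorem 1.

**Lemma 2.** *Let $\mathrm{P}$ be the positive distribution of an MMBN on a fully connected graph. If $\mathbf{x}$ occurs in $\mathcal{T}$ and $\mathrm{P}^{\mathcal{T}}(c|\mathbf{x})<1/2$ for all $c$, then $[C|\mathbf{x}]_{\mathrm{P}}$ contains every class observed with $\mathbf{x}$.*

*Proof.* Suppose that some class $c$ has margin $t>0$ at $\mathbf{x}$. Divide $\mathrm{P}(c,\mathbf{x})$ by $e^t$ and normalize. The clipped margin of $c$ falls by at most $t$. As $c$ remains a most probable class, every other margin at $\mathbf{x}$ rises by exactly $t$ and stays nonpositive. Thus $M$ increases by at least

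$$t\,\mathrm{P}^{\mathcal{T}}(\mathbf{x})\big(1-2\,\mathrm{P}^{\mathcal{T}}(c|\mathbf{x})\big)>0,$$

which is impossible.

All margins at $\mathbf{x}$ are therefore nonpositive. Replacing the entries at $\mathbf{x}$ by their average makes these margins zero, which would increase $M$ if an observed class had negative margin. So every observed class has margin zero and lies in $[C|\mathbf{x}]_{\mathrm{P}}$. □

In the example, a.s. all three empirical frequencies eventually lie strictly between $0$ and $1/2$. By Lemma 2, the MMBN is then the uniform distribution. With uniformly random tie-breaking its error is $2/3$, while the Bayes error is $3/5$.

## 5 DISCUSSION

Tschiatschek and Pernkopf (2013) use one lemma for two classes and another for several classes. The proof of the latter (Section 3 of their supplement) splits according to whether the supposed optimum has one most probable class or several. The first case is referred back to the binary argument. In the second, they bound the old contribution to the objective, replace all entries at the misclassified feature vector by an explicit distribution, and evaluate the new contribution.

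Shi et al. (2010, Theorem 1 and Appendix A) study mixtures of the hinge loss and the log loss, with the hinge loss as a special case. They exchange two probabilities when a wrong class beats the best one. For a tie, they move a mass $\epsilon$ between two classes, estimate three kinds of terms, and let $\epsilon\to0$.

Lemma 1 replaces each of these pairs of constructions by one modification and one inequality. The saving has two sources. First, margins are invariant under scaling, so the mass given to the majority class need not be taken from a particular competitor. The proof never has to identify the winning class or ask whether it is unique. Second, a step of size $\gamma$ from a nonpositive margin is never clipped, so no limit and no value of the objective has to be computed.

Full connectivity enters only to ensure that the modified table is again a BN on $\mathcal{G}$. This can fail for sparser graphs, about which we make no claim.
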